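# EXACT CONDITIONS AND SHARP ERROR BOUNDS FOR DATA PREORDERING IN THE GENERALIZED PAV ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized Pool-Adjacent-Violators algorithm (GPAV) approximates the least-squares monotonic regression on a partially ordered set, and its output depends on the topological order in which the data are treated. Burdakov, Grimvall and Sysoev [*J. Comput. Math.*, **24** (2006), 771–790] proved that certain orders, built from the optimal solution, make it exact. We find a necessary and sufficient condition for an order to be exact on all data having a given optimal solution. For an arbitrary order, we determine the vectors that GPAV matches or beats for all responses and weights. For $n$ equally weighted observations, we show that the worst-case approximation ratio over all graphs, orders and responses is exactly $\lfloor (n+1)^2/4\rfloor/n$. Finally, we consider random data with a design density and a square-integrable monotone response function. In this model the relative error tends to zero in probability for the known sorting (MinVal) under normal errors, and for a new explicit sorting under any i.i.d. centered errors of finite positive variance.

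*Mathematics subject classification:* 90C20, 90C35, 62G08, 68W25.

*Key words:* Monotonic regression, Pool-adjacent-violators algorithm, Topological order, Approximation ratio, Elimination forest.

## 1. Introduction

Let $G(N,E)$ be a directed acyclic graph on $N=\{1,\ldots,n\}$, whose nodes carry responses $Y_i$ and weights $w_i>0$. The monotonic regression (MR) problem is

$$\begin{array}{ll}\min & \varphi(u)=\sum_{i=1}^n w_i(u_i-Y_i)^2\\ \text{s.t.} & u_i\le u_j\quad \forall (i,j)\in E.\end{array}\tag{1.1}$$

We write $C$ for its feasible cone and $u^*$ for its unique solution. We also put $W=\sum_i w_i$ and $w_{\min}=\min_i w_i$.

When the constraints are

$$u_1\le u_2\le\ldots\le u_n,\tag{1.2}$$

the Pool-Adjacent-Violators (PAV) algorithm [1] finds $u^*$. Pooling also solves the problem on rooted trees [11, 12], even for more general separable objectives [15]. For general graphs there are flow-based methods [7], interior point methods [9] and a convergent block merging method [13]. High accuracy can be reached in almost linear time for polynomially bounded data [5].

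The GPAV algorithm [4] is much simpler than these general methods. It makes one pass through the nodes in a topological order and never splits a block. Its output is feasible but need not be optimal. The main theorem of Burdakov, Grimvall and Sysoev [3, Theorem 3.1] states that GPAV returns $u^*$ if the blocks of $u^*$ are treated one after another, in ascending order of their values. That theorem gives no information about other orders, including the sortings that performed well in the experiments of [3]. We strengthen it in four ways.

- We characterize the orders that are exact for all responses with a given optimal solution. For every order, we also find the supremum of each fitted value over all responses and weights with that solution (Theorem 3.1).
- For every order, we find all vectors $v$ such that the GPAV output $u$ satisfies $\varphi(u)\le\varphi(v)$ for all responses and weights (Theorem 4.1).
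- For every order, we prove $\varphi(u)\le\frac{(\kappa+1)^2}{4\kappa}\varphi(u^*)$, where $\kappa=W/w_{\min}$. This is sharp for each $\kappa\ge3$. For equal weights we find the exact worst case for each $n$ (Theorem 4.2).
- In a random model of monotonic data fitting, we give explicit orders, computed without knowledge of $u^*$, whose relative error tends to zero in probability (Theorem 5.1).

Each of the first two results contains the theorem of [3]. Our results concern accuracy, and they do not improve the running times of the methods cited above.

We use several known ideas. The decomposition of $\varphi$ over level sets is classical, see [2, 7, 8]. Elimination forests come from sparse matrix factorization [10]. The special case of Theorem 4.1 in which $v$ satisfies (1.2) has a close counterpart in Wuille's work on ordering Bitcoin transactions [14], where merging passes are used that never worsen a given order. We do not claim that case, or exactness on rooted trees, as new.

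Section 2 describes the algorithm and its level sets. Optimal orders are characterized in Section 3, and arbitrary orders are studied in Section 4. Section 5 deals with explicit sortings, and Section 6 contains the conclusions.

## 2. GPAV Algorithm and Its Level Sets

In Sections 2–4 the nodes are numbered in the chosen topological order, so that $i<j$ for each edge $(i,j)$. We call $i$ the *tail* and $j$ the *head* of this edge. Connectedness always refers to the underlying undirected graph. For $A\subseteq N$ and $t\in R$, put

$$W_A=\sum_{i\in A}w_i,\qquad f_t(A)=\sum_{i\in A}w_i(Y_i-t).$$

The *value* of a nonempty set $A$ is $U_A=\sum_{i\in A}w_iY_i/W_A$. Thus $f_t(A)=W_A(U_A-t)$.

Given $v\in C$, an edge $(i,j)$ is *tight* if $v_i=v_j$. The connected components of the graph on $N$ formed by the tight edges are the *$v$-blocks*. The Karush–Kuhn–Tucker conditions for (1.1) read as follows.

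**Theorem 2.1.** *A vector $v\in C$ solves (1.1) iff there are numbers $\lambda_{ij}\ge0$, vanishing on the edges that are not tight, such that*

$$w_i(Y_i-v_i)=\sum_{j:(i,j)\in E}\lambda_{ij}-\sum_{j:(j,i)\in E}\lambda_{ji},\qquad i\in N.\tag{2.1}$$

Summation over a set $A$ gives

$$\sum_{i\in A}w_i(Y_i-v_i)=\sum_{e\text{ leaves }A}\lambda_e-\sum_{e\text{ enters }A}\lambda_e.\tag{2.2}$$

GPAV maintains a partition of the treated nodes into *blocks*. A block $A$ is *adjacent* to another block $B$ if some edge goes from $A$ to $B$. Without its bookkeeping, the algorithm of [3, 4] is the following.

**Algorithm GPAV.** For $k=1,\ldots,n$, do:

1. Create the block $B=\{k\}$.
2. While some block adjacent to $B$ has value at least $U_B$, choose an adjacent block of largest value and absorb it into $B$.

Finally, give each node the value of its block.

Let $B_k$ be the block $B$ at the end of iteration $k$. For $i\le k$, let $u_i^k$ be the value of the block containing $i$ at that moment. The output is $u=u^n$. For a threshold $t$, define

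$$L_k(t)=\{i\le k:\ u_i^k\le t\},\qquad D_k(t)=L_k(t)\setminus L_{k-1}(t),$$

with $L_0(t)=\emptyset$. We omit $t$ when it is fixed. Parts (i) and (ii) of the next lemma are essentially in [3].

**Lemma 2.1.**

(i) *After each iteration the blocks are connected, and $U_A<U_{A'}$ whenever $A$ is adjacent to $A'$.*

(ii) *During iteration $k$, the values of the successively absorbed blocks do not increase, and $U_B$ does not decrease. Every absorbed block has value at least $U_{B_k}$. In particular, $u_i^k$ is nonincreasing in $k$.*

(iii) *The set $L_k$ is the disjoint union of $D_1,\ldots,D_k$. Each nonempty $D_k$ is connected, contains $k$ and satisfies $f_t(D_k)\le0$.*

*Proof.* Assume (i) after iteration $k-1$. Just after a block $A$ is absorbed, every block adjacent to $B$ was either adjacent to $B$ before or adjacent to $A$. In both cases its value is at most $U_A$. The new value of $B$ lies between its old value and $U_A$. This proves (ii).

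The block $B_k$ is connected by construction. The inequality in (i) holds for edges entering $B_k$ by the stopping rule. An edge from $B_k$ to another block $A'$ starts in an absorbed block $A$, so $U_{B_k}\le U_A<U_{A'}$. This proves (i) by induction.

By (ii), $L_{k-1}\subseteq L_k$. If $U_{B_k}>t$, then $D_k$ is empty. Otherwise $D_k$ consists of $k$ and the absorbed blocks of value greater than $t$. These blocks are absorbed first, so $D_k$ equals $B$ at some stage of the iteration. It is therefore connected, and $U_{D_k}\le U_{B_k}\le t$. ∎

The following example is taken from [3]. Let $E=\{(1,2),(1,3)\}$ and $Y=(8,7,0)$, with unit weights. Then $u^*=(4,7,4)$, while GPAV returns $(5,5,5)$. Here node 2 is treated while the optimal block $\{1,3\}$ below it is incomplete. We show next that this is the only way in which GPAV can fail.

## 3. Characterization of Optimal Topological Orders

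Fix $v\in C$. We call a partition of $N$ *sealed* if each part is a union of $v$-blocks and, whenever an edge $(j,k)$ joins two different parts, all nodes in the part containing $j$ are smaller than $k$.

The partition $\{N\}$ is sealed, and so is the common refinement of two sealed partitions. Hence there is a finest sealed partition, whose parts we call *clusters*. They depend only on the graph, its tight edges and the order. The clusters coincide with the $v$-blocks exactly when

$$\text{for every edge }(j,k)\text{ with }v_j<v_k,\text{ the whole }v\text{-block of }j\text{ precedes }k.\tag{3.1}$$

Contract each cluster to a single node. Let $v_i^+$ be the largest $v_j$ such that the cluster of $i$ can be reached from the cluster of $j$ by a directed path, possibly of length zero. We say that a cluster $Q$ *straddles* $t$ if

$$\min_{i\in Q}v_i\le t<\max_{i\in Q}v_i.$$

We need two lemmas. The first limits the errors that GPAV can make.

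**Lemma 3.1.** *Suppose that $u^*=v$.*

(i) *If $Q$ is a cluster and $h=\max Q$, then $u_i^h\le v_i^+$ for all $i\in Q$.*

(ii) *If no cluster straddles $t$, then $\{i:u_i\le t\}=\{i:v_i\le t\}$.*

*Proof.* We prove (i) by induction on $h$. Let $t$ be the common value of $v^+$ on $Q$, and suppose that $A=\{i\in Q:u_i^h>t\}$ is nonempty.

Consider a block, after iteration $h$, that meets $A$. It contains no edge leaving $Q$, because the head of such an edge exceeds $h$. An edge entering $Q$ starts in a cluster $Q'$ with $\max Q'<h$, on which $v^+\le t$. By induction and Lemma 2.1(ii), its tail has current value at most $t$. So the block contains no such edge either. Being connected, it lies in $Q$.

Thus $A$ is a union of blocks of value greater than $t$, and $f_t(A)>0$. On the other hand, a tight edge with tail in $A$ has its head in $Q$, and hence in $A$ by Lemma 2.1(i). Formula (2.2) now gives

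$$f_t(A)\le\sum_{i\in A}w_i(v_i-t)\le0,$$

a contradiction.

To prove (ii), put $S=\{i:v_i\le t\}$. This set is a union of clusters and no edge enters it, so $v^+\le t$ on $S$. By (i), every cluster $Q\subseteq S$ lies in $L_{\max Q}$. Hence $S\subseteq L_n$.

Suppose that $L_n\ne S$, and take the first $k$ with $D_k\not\subseteq S$. If the connected set $D_k$ met $S$, it would contain an edge $(j,i)$ with $j\in S$ and $i\notin S$. The cluster of $j$ would precede $i\le k$, giving $j\in L_{k-1}$, which is impossible. So $D_k$ is disjoint from $S$.

The tail of a tight edge with head in $D_k$ lies in $L_k$ and outside $S$. Since $L_{k-1}\subseteq S$, it lies in $D_k$. Thus no tight edge enters $D_k$, and (2.2) gives

$$f_t(D_k)\ge\sum_{i\in D_k}w_i(v_i-t)>0.$$

This contradicts Lemma 2.1(iii). ∎

The second lemma shows that a single choice of responses makes GPAV pool every cluster.

**Lemma 3.2.** *For every weight vector $w$ there is a $Y$ with $u^*=v$ such that each cluster lies in one final GPAV block. Moreover, the value of each final block is the weighted mean of $v$ over it.*

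*Proof.* Put $V=\max_i|v_i|$ and choose

$$\Lambda>\max\{1,\ W(2V+|E|/w_{\min})\}.$$

Set $\lambda_{ij}=\Lambda^{n+1-j}$ on each tight edge and zero on the other edges, and define $Y$ by (2.1). By Theorem 2.1, $u^*=v$.

We first show by induction that, after iteration $k$, each tight edge with head at most $k$ lies inside a block. At the start of iteration $k$, call a block a *feeder* if a tight edge goes from it to $k$. Put

$$c_k=V+|E|\Lambda^{n-k}/w_{\min}.$$

By the induction hypothesis, no tight edge enters an existing block. By (2.2), a feeder therefore has value at least $\Lambda^{n+1-k}/W-V>c_k$. All tight edges leaving a non-feeder have heads greater than $k$, so its value is at most $c_k$. For the same reason, the growing block $B$ has value at most $c_k$ throughout the iteration. Each feeder is adjacent to $B$ until absorbed, so all feeders are absorbed. This completes the induction. Taking $k=n$ in it and applying (2.2) proves the last assertion of the lemma.

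After any iteration, call a block *open* if a tight edge leaves it, and *closed* otherwise. An open block has value at least $\Lambda/W-V>V$, and a closed block has value at most $V$.

Let $h(i)$ be the first $\ell\ge i$ such that the block of $i$ is closed after iteration $\ell$. If $h(i)>i$, this block is absorbed at iteration $h(i)$. It is a feeder there, since the tight edges leaving it must end in $B_{h(i)}$. In all cases $i\in B_{h(i)}$. It therefore suffices to show that the partition of $N$ by the values of $h$ is sealed.

Let $(j,k)$ be an edge with $\ell=h(j)\ge k$. We claim that $h(k)=\ell$. This is clear if $\ell=k$, so let $\ell>k$. After each of the iterations $k,\ldots,\ell-1$, the block of $j$ is open. The block of $k$ has at least the same value, so it is open too. At the start of iteration $\ell$, the block of $j$ is a feeder. The block of $k$ thus has value greater than $c_\ell$ and is also a feeder. Both end up in the closed block $B_\ell$, which proves the claim.

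For a tight edge $(j,k)$ we always have $h(j)\ge k$, so $h$ is constant on $v$-blocks. If $(j,k)$ is an edge with $h(j)\ne h(k)$, the claim gives $h(j)<k$. Every $i$ with $h(i)=h(j)$ then satisfies $i\le h(i)<k$. So the partition is sealed. ∎

**Theorem 3.1.** *Fix the graph, a topological order and $v\in C$.*

(i) *For any fixed weights, GPAV returns the optimal solution for every $Y$ with $u^*=v$ iff the order satisfies (3.1).*

(ii) *For any fixed weights and any $t$, the equality $\{i:u_i\le t\}=\{i:v_i\le t\}$ holds for every $Y$ with $u^*=v$ iff no cluster straddles $t$.*

(iii) *For every node $i$, the supremum of $u_i$ over all pairs $(w,Y)$ with $u^*=v$ equals $v_i^+$.*

*Proof.* Sufficiency in (ii) is Lemma 3.1(ii). For necessity, the data of Lemma 3.2 make $u$ constant on a straddling cluster, so the two level sets differ.

If (3.1) holds, $v$ is constant on every cluster. Then (ii) applies to all $t$ and gives $u=v$. If an edge $(j,k)$ violates (3.1), its ends lie in one cluster. Lemma 3.2 then gives data with $u_j=u_k$, although $v_j<v_k$. This proves (i).

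Lemmas 3.1(i) and 2.1(ii) give $u_i\le v_i^+$. Choose $j$ attaining the maximum that defines $v_i^+$. Give it weight $\tau$, give all other nodes weight one, and take $Y$ from Lemma 3.2. The output is feasible and constant on clusters, so $u_i\ge u_j$. As $\tau\to\infty$, the weighted mean $u_j$ tends to $v_j=v_i^+$. This proves (iii). ∎

The orders of [3] satisfy (3.1) with $v=u^*$. However, (3.1) does not require the optimal blocks to be contiguous in the order or to be sorted by value. Necessity in (i) refers to all responses with the given solution, and an order violating (3.1) may still be exact for a particular $Y$.

## 4. Arbitrary Topological Orders

We now bound the objective value without any assumption on the order.

Let $\Gamma_k$ be the connected component of $k$ in the subgraph induced by $\{1,\ldots,k\}$. For $j<k$, the set $\Gamma_j$ is either contained in $\Gamma_k$ or disjoint from it. These sets are the rooted subtrees of the *elimination forest* of the order [10]. Define

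$$T=\{v\in R^n:\ v_j\le v_k\ \text{ for all }k\in N,\ j\in\Gamma_k\}.$$

The cone $T$ lies in $C$ and contains every vector satisfying (1.2).

**Theorem 4.1.** *Fix the graph, a topological order and $v\in R^n$. The GPAV output satisfies $\varphi(u)\le\varphi(v)$ for all responses and all positive weights iff $v\in T$.*

*Proof.* Let $v\in T$, fix $t$, and put $S=\{i:v_i\le t\}$. If $k\in S$, then $\Gamma_k\subseteq S$. Hence $S$ is a disjoint union of sets $\Gamma_k$.

Consider one of them. For $\ell\le k$, a nonempty $D_\ell$ is a connected subset of $\{1,\ldots,k\}$ containing $\ell$. So $\Gamma_k\cap L_k$ is the union of the $D_\ell$ with $\ell\in\Gamma_k$. After iteration $k$, the rest of $\Gamma_k$ is a union of blocks of value greater than $t$. Consequently

$$\sum_{\ell\in\Gamma_k}f_t(D_\ell)=f_t(\Gamma_k\cap L_k)\le f_t(\Gamma_k).$$

Since $f_t(D_\ell)\le0$ for every $\ell$, summation gives

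$$f_t(L_n)=\sum_{\ell\in N}f_t(D_\ell)\le\sum_{\ell\in S}f_t(D_\ell)\le f_t(S).$$

The inequality $\varphi(u)\le\varphi(v)$ now follows from the identity

$$\varphi(u)-\varphi(v)=2\int_{-\infty}^{\infty}\Big[f_t(\{i:u_i\le t\})-f_t(\{i:v_i\le t\})\Big]\,dt,$$

which can be checked node by node.

Conversely, suppose that $j\in\Gamma_k$ and $v_j>v_k$. Put $Y_k=v_k$, and $Y_i=v_j$ for $i\ne k$. Give $j$ and $k$ weight one, and all other nodes weight $\eta$. After iteration $k-1$ all blocks have value $v_j$. By Lemma 2.1(i), they are the components of the treated subgraph. Hence $B_k=\Gamma_k$, so $u_j=u_k$ and $\varphi(u)\ge(v_j-v_k)^2/2$. But $\varphi(v)\to0$ as $\eta\to0$. ∎

In particular, sort the nodes by any feasible vector $v$, breaking ties topologically. Then GPAV does at least as well as $v$. The choice $v=u^*$ again yields the theorem of [3]. If every node has at most one outgoing edge, then $T=C$ for every order, and we recover exactness on rooted trees.

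We next compare $\varphi(u)$ with the optimum itself. Write $a_+=\max\{a,0\}$ and

$$K(\kappa)=\frac{(\kappa+1)^2}{4\kappa},\qquad R_n=\frac1n\left\lfloor\frac{(n+1)^2}{4}\right\rfloor.$$

The first quantity is the Kantorovich constant. Both are nondecreasing and at least one for $\kappa\ge1$ and $n\ge1$.

For numbers $Z_i$, let $\bar Z_A$ be their weighted mean over $A$, and put

$$\operatorname{Var}(A)=\sum_{i\in A}w_i(Z_i-\bar Z_A)^2=\min_z\sum_{i\in A}w_i(Z_i-z)^2.$$

This is convex in $Z$ and does not decrease when $A$ is enlarged.

**Lemma 4.1.** *Let $j\in F\subseteq N$, let $Z_i\le Z_j$ on $F$, and let $a\le Z_j$. Then*

$$\operatorname{Var}(F)\le K(W_F/w_j)\Big[w_j(Z_j-a)^2+\sum_{i\in F}w_i(a-Z_i)_+^2\Big].$$

*For equal weights, $K(W_F/w_j)$ can be replaced by $R_{|F|}$.*

*Proof.* By convexity, each $Z_i\in[a,Z_j]$ with $i\ne j$ can be moved to an endpoint of this interval without decreasing the left-hand side. The right-hand side does not change. So we may assume that $F$ consists of two parts. The first contains $j$, has weight $\alpha$, and has $Z_i=Z_j$. The second has weight $\beta=W_F-\alpha$, and has $Z_i=a-x_i$ with $x_i\ge0$.

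The case $\beta=0$ is trivial. Otherwise, put $d=Z_j-a$ and let $\bar x$ be the weighted mean of the $x_i$. With sums taken over the second part,

$$\operatorname{Var}(F)=\frac{\alpha\beta}{W_F}(d+\bar x)^2+\sum w_i(x_i-\bar x)^2,$$

while the bracket in the lemma equals $w_jd^2+\beta\bar x^2+\sum w_i(x_i-\bar x)^2$. By the Cauchy–Schwarz inequality,

$$\frac{\alpha\beta}{W_F}(d+\bar x)^2\le\frac{\alpha(\beta+w_j)}{W_Fw_j}\,(w_jd^2+\beta\bar x^2).$$

The numbers $\alpha$ and $\beta+w_j$ have sum $W_F+w_j$, so the last fraction is at most $K(W_F/w_j)$. For equal weights they are integer multiples of $w_j$, and the fraction is at most $R_{|F|}$. Both constants are at least one, which finishes the proof. ∎

**Theorem 4.2.** *For every MR problem and every topological order,*

$$\varphi(u)\le K(W/w_{\min})\,\varphi(u^*).\tag{4.1}$$

*If the weights are equal, then*

$$\varphi(u)\le R_n\,\varphi(u^*).\tag{4.2}$$

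*For each value $W/w_{\min}\ge3$ in (4.1), and for each $n\ge2$ in (4.2), some problem and order give equality with $\varphi(u^*)>0$.*

*Proof.* Let $\Delta_k$ be the increase, at iteration $k$, of the weighted squared error over the treated nodes. Then $\varphi(u)=\sum_k\Delta_k$. With $A$ running over the blocks absorbed at that iteration,

$$\begin{aligned}\Delta_k&=w_k(Y_k-U_{B_k})^2+\sum_AW_A(U_A-U_{B_k})^2\\&=\min_z\Big[w_k(Y_k-z)^2+\sum_AW_A(U_A-z)_+^2\Big].\end{aligned}\tag{4.3}$$

Indeed, the function in brackets is convex, and its derivative vanishes at $U_{B_k}$ because all $U_A\ge U_{B_k}$.

Call $k$ a *seed* if it absorbs nothing, and then put $s(k)=k$. In this case $\Delta_k=0$. Otherwise, the first block absorbed by $k$ contains a node $i$ with $(i,k)\in E$. Choose one such node and put $s(k)=s(i)$. By induction, $s(k)$ is a seed, it lies in that first absorbed block, and a directed path leads from it to $k$.

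The sets $N_j=\{k:s(k)=j\}$, for seeds $j$, partition $N$. We shall bound the total increase over $N_j$ by the optimal error on $N_j$.

Fix a seed $j$, and list $N_j$ as $j=k_0<k_1<\ldots<k_r$. The blocks $F_q=B_{k_q}$ all contain $j$, so they are nested. The current value of $j$ never exceeds $Y_j$. By Lemma 2.1(ii), for $q\ge1$ both $Y_{k_q}$ and the values of all blocks absorbed by $k_q$ are therefore at most $Y_j$. Define

$$Z_i=Y_i\quad(i\in N_j),\qquad Z_i=Y_j\quad(i\in F_r\setminus N_j).$$

Then $Z_i\le Z_j$ on $F_r$. We claim that

$$\bar Z_{F_q}\ge U_{F_q},\qquad \operatorname{Var}(F_q)\ge\Delta_{k_1}+\ldots+\Delta_{k_q}.\tag{4.4}$$

This is clear for $q=0$. For $q\ge1$, let $A_q\supseteq F_{q-1}$ be the first block absorbed by $k_q$. On $A_q\setminus F_{q-1}$ the vector $Z$ takes its largest value $Y_j$. Hence

$$\bar Z_{A_q}\ge\bar Z_{F_{q-1}}\ge U_{F_{q-1}}\ge U_{A_q}.$$

Every other absorbed block $A$ is disjoint from $N_j$, so $\bar Z_A=Y_j\ge U_A$. Averaging these inequalities with $Z_{k_q}=Y_{k_q}$ gives the first part of (4.4). With $z=\bar Z_{F_q}$, we also have

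$$\begin{aligned}\operatorname{Var}(F_q)&\ge\operatorname{Var}(A_q)+w_{k_q}(Y_{k_q}-z)^2+\sum_AW_A(\bar Z_A-z)^2\\&\ge\operatorname{Var}(F_{q-1})+\Delta_{k_q},\end{aligned}$$

where the sum includes $A_q$. The last step uses $(\bar Z_A-z)^2\ge(U_A-z)_+^2$ and (4.3). This proves (4.4).

Apply Lemma 4.1 to $F_r$ with $a=\min\{u_j^*,Y_j\}$. Nodes outside $N_j$ contribute nothing to the bracket. We have $Y_j-a\le|Y_j-u_j^*|$. For $k\in N_j\setminus\{j\}$, the path from $j$ to $k$ gives $a\le u_k^*$, so $(a-Y_k)_+\le|u_k^*-Y_k|$. Therefore

$$\sum_{k\in N_j}\Delta_k\le\operatorname{Var}(F_r)\le K(W/w_{\min})\sum_{k\in N_j}w_k(u_k^*-Y_k)^2.$$

Summing over the seeds proves (4.1). The same argument with $R_n$ proves (4.2).

For sharpness, take the star $E=\{(1,k):2\le k\le n\}$. Let $Y_i=1$ on an initial segment of weight $\alpha>0$, and $Y_i=0$ on the remaining nodes, of weight $\beta>0$. GPAV pools all nodes, whereas the optimal solution pools only node 1 with the zeros. Thus

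$$\varphi(u)=\frac{\alpha\beta}{W},\qquad\varphi(u^*)=\frac{w_1\beta}{w_1+\beta},\qquad\frac{\varphi(u)}{\varphi(u^*)}=\frac{\alpha(\beta+w_1)}{Ww_1}.$$

Unit weights and $\alpha=\lceil n/2\rceil$ give $R_n$. For $\kappa\ge3$, the choice $w=(1,\frac{\kappa-1}2,\frac{\kappa-1}2)$ and $Y=(1,1,0)$ gives $K(\kappa)$. ∎

## 5. Sortings for Monotonic Data Fitting

We consider the model

$$Y_i=y(X_i)+\varepsilon_i,\qquad w_i=1,\qquad i=1,\ldots,n,\tag{5.1}$$

under the following assumptions, which cover all the test problems of [3].

- The points $X_i\in R^p$ are i.i.d. with a Lebesgue density, and the graph represents their componentwise order $\preceq$.
- The function $y$ is Borel and nondecreasing for $\preceq$, and $\mathbb E\,y(X_1)^2<\infty$.
- The errors are i.i.d. and independent of the points, with mean zero and variance $\sigma^2\in(0,\infty)$.

The dimension, the function and the distributions are fixed as $n\to\infty$. In this section indices refer to the order of sampling, while the cone $T$ is formed from the order of treatment. Put $\theta_i=y(X_i)$, and let $\|\cdot\|$ be the Euclidean norm. We call a sorting *asymptotically optimal* if

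$$e(u)=\frac{\varphi(u)-\varphi(u^*)}{\varphi(u^*)},\qquad\frac{\|u-u^*\|^2}{n},\qquad\frac{\|u-\theta\|^2}{n}$$

all tend to zero in probability.

**Lemma 5.1.** *In model (5.1), a sorting is asymptotically optimal if $\delta_n=\min_{v\in T}\|v-\theta\|$ satisfies $\delta_n^2=o_P(n)$.*

*Proof.* We first show that the size $\omega$ of the largest antichain is $o_P(n)$. Divide $[-a,a)^p$ into $q^p$ equal half-open cubes. They form at most $pq^{p-1}$ diagonals in the direction $\mathbf 1=(1,\ldots,1)$, and an antichain meets at most one cube on each diagonal. Select a most probable cube on each diagonal. By the law of large numbers, $\limsup\omega/n$ is almost surely at most the probability that $X_1$ lies outside $[-a,a)^p$ or in a selected cube. The selected cubes have total volume at most $p(2a)^p/q$. Since $X_1$ has a density, the claim follows by letting $q\to\infty$ and then $a\to\infty$.

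Next let

$$\rho=\sup\{\langle\varepsilon,z\rangle:\ z\in C,\ \|z\|\le1\},$$

the norm of the projection of $\varepsilon$ on $C$. Condition on the points, and partition them into $\omega$ chains by Dilworth's theorem. Dropping the constraints between chains can only increase $\rho$.

On a chain of length $m$, let $\bar\varepsilon_{r:s}$ be the mean error in positions $r,\ldots,s$. By the min–max formula [2], the $i$-th component of the projection is

$$\max_{r\le i}\min_{s\ge i}\bar\varepsilon_{r:s}.$$

It lies between $\min_{s\ge i}\bar\varepsilon_{1:s}$ and $\max_{r\le i}\bar\varepsilon_{r:m}$. Sample means form a reverse martingale, so Doob's inequality bounds its second moment by $4\sigma^2/i+4\sigma^2/(m-i+1)$. The chain thus contributes at most $8\sigma^2(1+\log m)\le16\sigma^2\sqrt m$. Summing over the chains gives

$$\mathbb E(\rho^2\mid X_1,\ldots,X_n)\le16\sigma^2\sqrt{\omega n},$$

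and hence $\rho^2=o_P(n)$.

Both $u$ and $u^*$ are obtained by averaging $Y$ over blocks, so their norms are at most $\|Y\|$. Put $r_n=2\rho\|Y\|+2|\langle\varepsilon,\theta\rangle|$. By the law of large numbers, $r_n=o_P(n)$. For $z\in\{u,u^*\}$, expanding the square and using Theorem 4.1 gives

$$\|z-\theta\|^2+\|\varepsilon\|^2-r_n\le\varphi(z)\le(\|\varepsilon\|+\delta_n)^2=\|\varepsilon\|^2+o_P(n).$$

Thus $\|z-\theta\|^2=o_P(n)$ and $\varphi(z)/n\to\sigma^2$ in probability, for both choices of $z$. ∎

It was suggested in [3] that a sorting is accurate when it follows the level sets of $y$. Lemma 5.1 proves a precise version of this. For example, $\delta_n=0$ for every sorting when $y$ is constant. Likewise, $\delta_n=0$ for sorting by the sum of the coordinates when $y$ is a nondecreasing function of that sum.

We now turn to sortings that need no knowledge of $y$. Given scores $Z_i\in[-\infty,\infty)$, repeatedly remove a node of smallest score among the minimal remaining nodes. With a heap, this gives a topological order in $O(|E|+n\log n)$ operations. We use two choices of scores, the first of which is from [3].

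- Take $Z_i=Y_i$. (MinVal)
- Partition $R^p$ into a grid of cubes of side $\gamma=n^{-1/(4p)}$. Call a cube *full* if it contains at least $n^{2/3}$ sample points. Let $Z_i$ be the mean response in the cube of $X_i$ if that cube is full, and $-\infty$ otherwise. (MinAvg)

**Theorem 5.1.** *In model (5.1), the sorting (MinAvg) is asymptotically optimal. The sorting (MinVal) is asymptotically optimal provided that there are constants $b_n$ with*

$$\max_{i\le n}\varepsilon_i-b_n\to0\quad\text{in probability}.\tag{5.2}$$

Condition (5.2) is the law of large numbers for maxima [6]. It holds for normal errors, with $b_n=\sigma\sqrt{2\log n}$, and for all errors that are bounded above.

*Proof.* Put $M_i=\max\{Z_j:X_j\preceq X_i\}$. We claim that $M$ is nondecreasing along the order of treatment. Let $i$ be removed before $k$, and let $j$ attain the maximum defining $M_i$. Node $j$ is removed no later than $i$, so $k$ is still present then. At that moment some minimal remaining node $j'$ satisfies $X_{j'}\preceq X_k$. The selection rule gives $M_i=Z_j\le Z_{j'}\le M_k$.

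It suffices to find constants $c_n$ such that

$$M_1-c_n-\theta_1\to0\quad\text{in probability}.\tag{5.3}$$

To see this, let $\psi$ be truncation to $[-a,a]$, and put $v_i=\psi(M_i-c_n)$. Then $v\in T$. The pairs $(M_i,\theta_i)$ are identically distributed, so (5.3) and dominated convergence give

$$\frac1n\,\mathbb E\|v-\theta\|^2\to\mathbb E(\psi(\theta_1)-\theta_1)^2.$$

The limit tends to zero as $a\to\infty$. Hence Lemma 5.1 applies.

Consider (MinVal), and take $c_n=b_n$. Monotonicity of $y$ gives $M_1\le\theta_1+\max_i\varepsilon_i$, which is the upper half of (5.3). For the lower half, fix $\eta>0$ and put

$$q(x)=P\big(X_2\preceq x,\ y(X_2)\ge y(x)-\eta\big).$$

We have $q(X_1)>0$ almost surely. Indeed, for each integer $\ell$, consider the set where the design density is positive and $\ell\eta\le y<(\ell+1)\eta$. Almost every point $x$ of this set is a Lebesgue density point of it. The part of the set below such an $x$ has positive volume, and hence positive probability.

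Let $\pi_n=P(\varepsilon_1>b_n-\eta)$. By (5.2), $(1-\pi_n)^n\to0$, so $n\pi_n\to\infty$. Consequently, whenever $q(x)>0$,

$$P(M_1\le\theta_1+b_n-2\eta\mid X_1=x)\le(1-q(x)\pi_n)^{n-1}\to0.$$

Integration over $x$ completes the proof of (5.3) for (MinVal).

Consider now (MinAvg), and take $c_n=0$. There are at most $n^{1/3}$ full cubes. By Chebyshev's inequality, conditionally on the points, the probability that one of them has mean error exceeding $\eta$ in absolute value is at most $\sigma^2\eta^{-2}n^{-1/3}$.

Let $g$ be the design density. By Lebesgue's differentiation theorem, for almost every $x$ with $g(x)>0$, the cube containing $x$ has probability $(g(x)+o(1))n^{-1/4}$. The number of other sample points in it is binomial with mean of order $n^{3/4}$. So the cube of $X_1$ is full with probability tending to one. It follows that, with probability tending to one,

$$y(X_1-\gamma\mathbf 1)-\eta\le Z_1\le M_1\le y(X_1+\gamma\mathbf 1)+\eta.$$

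On each line parallel to $\mathbf 1$, the function $y$ is monotone and has at most countably many discontinuities. By Fubini's theorem, $y(X_1\pm\gamma\mathbf 1)\to\theta_1$ almost surely. This proves (5.3). ∎

Some assumption on the data is needed for (MinVal). Take $n\ge4$, unit weights and $0<\eta<1$. Let two minimal nodes have responses $1$ and $1+\eta$. Place $\lceil n/2\rceil-2$ leaves with response 1 above the first of them, and $\lfloor n/2\rfloor$ leaves with response 0 above both. Then (MinVal) treats the zeros last, and GPAV pools all nodes. As $\eta\to0$, we get $\varphi(u)\to\lfloor n^2/4\rfloor/n$. Setting the two minimal nodes to zero shows that $\varphi(u^*)\le1+(1+\eta)^2$. So the worst-case ratio of (MinVal) lies between $\lfloor n^2/4\rfloor/(2n)$ and $R_n$.

## 6. Conclusions

A topological order makes GPAV exact for all responses with a given optimal solution precisely when it completes each optimal block before treating any outside immediate successor of that block. With any order, GPAV is at least as accurate in objective value as monotonic regression on the elimination forest. It is also within the factor $K(W/w_{\min})$ of the optimum, and the exact worst case for equal weights is $R_n$, about $n/4$.

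In the random model (5.1), the relative error vanishes asymptotically for (MinAvg), and for (MinVal) under condition (5.2). That condition holds for normal errors and fails for double-exponential errors. This agrees with the observation in [3] that (MinVal) does better with normal errors, but we have not proved that it fails asymptotically in the double-exponential case. That question remains open, as do the rates of convergence in Theorem 5.1 and the counterpart of Theorem 3.1(iii) for the infimum of $u_i$.
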